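# A Short Convergence Proof for a Corrected Form of Reinforcement Learning With Network-Assisted Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nguyen, Nguyen and White proposed reinforcement learning with network-assisted feedback (RLNF) for radio access technology (RAT) selection. They stated that it has no regret against arbitrary opponents, and that in self-play it converges to the set of correlated equilibria. We show by two-user examples that both statements are false for the published rule. We then add one test to the rule and prove both conclusions for every finite game and arbitrary feedback, assuming unbiased payoff observations of bounded variance and exploration decaying as $t^{-\gamma}$, $0<\gamma<1$. The test enforces, in the limit, a balance equation that the published proof assumes. Our proof consists of the martingale strong law and one telescoping sum. We also prove self-play convergence without the test, provided that the network measured regret is asymptotically exact and the normalising constant is large. The same argument gives a short proof of Hart and Mas-Colell's reinforcement theorem.**

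***Index Terms*— RAT selection, reinforcement learning, network feedback, regret matching, correlated equilibrium.**

## I. Introduction

A mobile device is often within reach of several base stations (BSs) that use different access technologies. Its throughput at each depends on the choices of other users, which it cannot see. Regret-based learning suits this situation because it needs only the user's own payoffs. Hart and Mas-Colell [2] gave such a procedure and proved that, when all users follow it, the empirical distribution of play approaches the set of correlated equilibria (CE).

To speed up learning, Nguyen, Nguyen and White [1] combined the user's regret estimate with a second one built from BS reports. Their main theorem [1, Theorem 1] states that an RLNF user's positive regrets vanish almost surely, for any positive finite feedback and whatever the other users do. Convergence to the CE set in self-play [1, Theorem 2] is deduced from it. The argument uses stochastic approximation of differential inclusions (DI).

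Our aim is a simpler proof. For the rule exactly as published that aim cannot be met, because both theorems are false. We prove the following instead.

1) *Counterexamples:* With the throughput model and feedback formula of [1], two RLNF users can converge to a distribution that is not a CE. Moreover, an opponent who copies the user's last action defeats RLNF whatever the feedback is.

2) *A Short Proof for a Corrected Rule:* We give a necessary and sufficient condition for the regret of an exploring rule, RLNF included, to vanish. A test that the user can run locally enforces this condition. With the test and decaying exploration, both conclusions of [1] hold for every finite game and arbitrary feedback, the first against arbitrary opponents.

3) *Self-Play Without the Correction:* With decaying exploration, the unmodified update converges in self-play if its network regret is asymptotically exact and its constant $\epsilon$ is large. This is not the small-$\epsilon$ regime proposed in [1]. The proof also covers the procedure of [2].

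Section II reviews earlier work. Section III gives the model and the counterexamples, and Section IV gives the corrected rule and the theorems. Section V compares the proofs with earlier ones, and Section VI concludes. The theorems are proved in the appendices.

## II. Related Work

### A. Regret Minimisation With Invariant Vectors

The quadratic estimate used below is Blackwell's [3]. Foster and Vohra [4] and Hart and Mas-Colell [5] showed that playing an invariant vector of the positive regret matrix cancels its cross term; see [6] for a survey. Unobserved payoffs can be estimated by importance weighting [2], [7]. Internal regret under partial information has been treated both by finite-time bounds [8] and by the DI method of Benaïm, Hofbauer and Sorin [9], which [1] follows. Appendix A is a short arrangement of these classical ideas, and none of its ingredients is ours.

### B. Procedures With Inertia

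Regret matching [5], its payoff-based form [2] and RLNF do not compute an invariant vector. They take one step of a Markov chain from the current action, which makes them harder to analyse. The proofs in [2] and [5] compare play with a frozen chain over blocks of growing length. Such rules are known to need a restriction on the opponents. Cahn [10] obtains a one-player guarantee for regret matching when a single action has a vanishing effect on the opponents' later play.

Appendix C takes from [5] the fact that consecutive powers of a stochastic matrix with positive diagonal are close, and includes its proof. It replaces the blocks by a truncated Poisson equation. The Poisson equation is a standard tool for Markovian noise, applied to learning in games in [11] and [12].

## III. Game Model

### A. Throughput Model

The theorems below hold for arbitrary payoffs, and so for both throughput classes of [1]. The examples use its Class-1 model. There, a user with physical rate $R^k$ at BS $k$ obtains $R^k/n^k$, where $n^k$ is the number of users on that BS.

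### B. RAT Selection Model

There are finitely many users, each with a finite set of at least two available BSs. Let $\mathcal S$ be the set of joint actions. As in [1], we fix a user A and omit its name from the notation. It has $m$ actions and a payoff function $U$ with $|U|\le G$. The joint action at time $t$ is $s_t=(i_t,\ell_t)$, where $i_t$ is the action of A and $\ell_t$ that of the others. Let $\bar z_t$ be the empirical distribution of $s_1,\dots,s_t$, and let $\mathcal F_t$ be the whole history up to time $t$, feedback included.

*Assumption 1:* Given $\mathcal F_{t-1}$, the action $i_t$ has a distribution $p_t$ chosen by A and is independent of $\ell_t$. User A then observes a throughput $V_t$ such that, for some constant $K$,

$$\mathbf E[V_t\mid\mathcal F_{t-1},s_t]=U(s_t),\qquad \mathbf E[V_t^2\mid\mathcal F_{t-1},s_t]\le K .$$

This assumption is in force throughout for every learning user. It covers exact observations and the Gaussian observations of [1]. The other users may react to the past in any way, and may correlate their actions with one another.

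*Definition 1:* A distribution $\psi$ on $\mathcal S$ is a CE if, for every user and every pair $j,k$ of its actions,

$$\sum_{\ell}\psi(j,\ell)\big(U(k,\ell)-U(j,\ell)\big)\le 0. \tag{1}$$

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. We write $\|\cdot\|_1$ for the sum of the absolute entries, and take positive parts $x^+$ entrywise.

We use one limit theorem, the *martingale strong law* [13, Theorem 2.18]. If $X_t$ is $\mathcal F_t$-measurable and $\sum_t \mathbf E[X_t^2]/t^2<\infty$, then

$$\frac1T\sum_{t\le T}\big(X_t-\mathbf E[X_t\mid\mathcal F_{t-1}]\big)\to0\quad\text{almost surely.} \tag{2}$$

### C. Regrets and Learning Rules

Put $u_t(k)=U(k,\ell_t)$ and $\hat u_t(k)=V_t\mathbb 1_{\{i_t=k\}}/p_t(k)$. The *regret* $C_t$ and the *estimated regret* $B_t$ of [1, (4), (5)] are the averages over $\tau\le t$ of the matrices

$$c_\tau(j,k)=\mathbb 1_{\{i_\tau=j\}}\big(u_\tau(k)-u_\tau(j)\big),\qquad b_\tau(j,k)=p_\tau(j)\big(\hat u_\tau(k)-\hat u_\tau(j)\big). \tag{3}$$

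Let $\delta_t=\delta t^{-\gamma}$ with $0<\delta<1$ and $0\le\gamma<1$. We say that A *explores* if $p_t(k)\ge\delta_t/m$ for all $t$ and $k$.

Both of the following rules start from the uniform distribution. With $j=i_t$, they prescribe the probability of each $k\ne j$ and leave the remaining mass on $j$. Both explore. The rule of [2], in the form given in [1, (6)], is

$$p_{t+1}(k)=(1-\delta_t)\min\Big\{\frac{B_t^+(j,k)}{\mu},\frac1m\Big\}+\frac{\delta_t}m. \tag{4}$$

The RLNF rule [1, (12)], with a constant $\epsilon>0$, is

$$p_{t+1}(k)=(1-\delta_t)\min\Big\{\frac{B_t^+(j,k)}{\epsilon+\sum_{k'}B_t^+(j,k')},\ \frac{Y_t^+(j,k)}{\epsilon+\sum_{k'}Y_t^+(j,k')}\Big\}+\frac{\delta_t}m. \tag{5}$$

Here $Y_t$ is the *network measured regret*. By "arbitrary feedback" we mean that $Y_t$ may be any $\mathcal F_t$-measurable real matrix. For Class-1 networks, [1, (9)] takes

$$Y_t(j,k)=\frac1t\sum_{\tau\le t:\,i_\tau=j}\left(\frac{\sum_{v\le t:\,i_v=k}U(s_v)\,n_v^k}{\sum_{v\le t:\,i_v=k}(n_v^k+1)}-U(s_\tau)\right). \tag{6}$$

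The inner sums are nonempty once the initial visit to every BS, prescribed in [1], is counted.

### D. Two Examples in Which RLNF Fails

Both examples have two users and Class-1 BSs with all physical rates equal to 2. They apply for every $\epsilon>0$, $0<\delta<1$ and $0\le\gamma<1$.

In the first, each user chooses between a shared BS and a private BS that only it can reach. Table I gives the payoffs.

TABLE I. PAYOFFS IN THE FIRST EXAMPLE

| | shared | private |
|---|---|---|
| **shared** | (1, 1) | (2, 2) |
| **private** | (2, 2) | (2, 2) |

*Proposition 1:* If both users follow (5) with the feedback (6), then almost surely $\bar z_t$ tends to the uniform distribution and $C_t(\text{shared},\text{private})\to1/4$. Hence Theorems 1 and 2 of [1] both fail.

*Proof:* In (6) we have $U(s_v)n_v^k=2$ and $n_v^k+1\ge2$, so the ratio is at most 1. Every payoff is at least 1, so $Y_t^+=0$. By (5), the users therefore switch independently, each with probability $\delta_t/2$.

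Code their actions as $x_t,y_t\in\{-1,1\}$, and let $w_t$ be any one of $x_t$, $y_t$, $x_ty_t$. Then $\mathbf E[w_{t+1}\mid\mathcal F_t]$ equals $(1-\delta_t)w_t$ or $(1-\delta_t)^2w_t$. It follows that $0\le\mathbf E[w_\tau w_t]\le(1-\delta_T)^{t-\tau}$ for $\tau\le t\le T$, and hence

$$\mathbf E\Big[\Big(\frac1T\sum_{t\le T}w_t\Big)^2\Big]\le\frac2{T\delta_T}=\frac2\delta\,T^{\gamma-1}.$$

This bound is summable along $T=n^q$ for an integer $q>1/(1-\gamma)$, so the averages tend to zero almost surely along these times. Since $|w_t|=1$ and $(n+1)^q/n^q\to1$, they do so along all times.

The three averages determine $\bar z_t$, which thus tends to the uniform distribution. Finally, $C_t(\text{shared},\text{private})=\bar z_t(\text{shared},\text{shared})\to1/4$, so the limit violates (1). ∎

Better feedback does not rescue the guarantee against arbitrary opponents.

*Proposition 2:* Let both users have the same two BSs. Let A follow (5) with arbitrary feedback, and let the other user play $\ell_{t+1}=i_t$. Then the event $\{C_t^+\to0\}$ has probability zero.

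*Proof:* Each round after the first adds $1$ to $t\,(C_t(1,2)+C_t(2,1))$ if A stays, and $-1$ if A switches. Almost surely on the event $\{C_t^+\to0\}$ we also have $B_t^+\to0$, by (10) in Appendix A. The switching probability in (5) is then at most $\delta/2+o(1)$. By (2), so is the frequency of switches. Thus $\liminf_t\,(C_t(1,2)+C_t(2,1))\ge1-\delta>0$, which contradicts $C_t^+\to0$. ∎

## IV. Guarded Learning With Network-Assisted Feedback

### A. Measuring Imbalance

For a probability vector $p$ and a nonnegative matrix $W$, define the net flow into action $k$ by

$$\Phi(p,W)(k)=\sum_j\big(p(j)W(j,k)-p(k)W(k,j)\big).$$

It is linear in $p$, and $\|\Phi(p,W)\|_1\le2\|W\|_1$. Collecting the coefficient of each $u(k)$ shows that, for every vector $u$,

$$\sum_{j,k}W(j,k)\,p(j)\big(u(k)-u(j)\big)=\langle\Phi(p,W),u\rangle. \tag{7}$$

Some probability vector $\nu$ satisfies $\Phi(\nu,W)=0$. Indeed, for small $h>0$ the map $p\mapsto p+h\Phi(p,W)$ is the transition map of a finite Markov chain, and any stationary distribution will do.

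The *imbalance* of the user's play is

$$d_t=\|\Phi(p_{t+1},B_t^+)\|_1. \tag{8}$$

*Remark 1:* The proof in [1, Appendix A] departs from rule (5) twice. It replaces the row of the switching matrix used in (5) by an invariant vector $\nu$ of that matrix. Then, after its equation (17), it supposes that $\Phi(\nu,B_t^+)=0$. Invariance does not imply this equation. In Proposition 1 the switching matrix before exploration is the identity, so the uniform vector is invariant. If both users play that vector, the regret again tends to $1/4$.

### B. The Guarded Rule

Fix any positive tolerances $\eta_t\to0$. The user follows RLNF whenever the imbalance is within tolerance. Otherwise it plays the balanced strategy that the proof in [1] presupposes. No additional signalling is needed.

**Algorithm 1** Guarded RLNF (update after round $t$)

1. *Proposal:* Update $B_t$ and $Y_t$, and let $\tilde p$ be the vector given by (5).
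2. *Test:* If $\|\Phi(\tilde p,B_t^+)\|_1\le\eta_t$, set $p_{t+1}=\tilde p$.
3. *Fallback:* Otherwise, find a probability vector $\nu$ with $\Phi(\nu,B_t^+)=0$, and set $p_{t+1}(k)=(1-\delta_t)\nu(k)+\delta_t/m$ for all $k$.

### C. Convergence Properties

*Theorem 1:* Under Assumption 1, the following hold almost surely, whatever the other users do.

(a) If A follows any exploring rule, then

$$\limsup_{t\to\infty}\|C_t^+\|^2\le G\limsup_{t\to\infty}d_t, \tag{9}$$

and $C_t^+\to0$ if and only if $d_t\to0$.

(b) If A follows guarded RLNF with $0<\gamma<1$, any $\epsilon>0$ and arbitrary feedback, then $C_t^+\to0$ and $B_t^+\to0$.

*Proof:* See Appendix A. ∎

Part (a) applies to the published rule. Up to a null set, it identifies the runs on which the conclusion of [1, Theorem 1] is true.

*Theorem 2:* Under Assumption 1, if every user follows guarded RLNF with $0<\gamma<1$, then $\bar z_t$ converges almost surely to the set of CE.

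*Proof:* See Appendix B. ∎

*Remark 2:* The condition $\gamma>0$ is needed for any exploring rule. If $\gamma=0$, then by (2) a strictly dominated action keeps a frequency of at least $\delta/m$, and its regret does not vanish.

In self-play, the test can be dropped at the price of two further hypotheses.

*Theorem 3:* Under Assumption 1, suppose that $0<\gamma<1$ and that each user follows either

(i) the unguarded rule (5), with $\epsilon>2mG$ and with $Y_t^+-C_t^+\to0$ almost surely; or

(ii) the rule (4), with $\mu>2mG$.

Then almost surely $C_t^+\to0$ for every user, and $\bar z_t$ converges to the set of CE.

*Proof:* See Appendix C. ∎

*Remark 3:* The feedback condition in (i) can be met with the reports already used in [1]. Define $Y_t$ by the formula for $B_t$, with the BS computed throughput $U(s_t)$ in place of $V_t$. Then (10) below gives $Y_t-C_t\to0$.

## V. Comparison With Existing Proofs

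The route of [1] and [9] passes to a continuous-time inclusion, finds a global attractor, and returns to discrete time through a limit-set theorem. Appendix A needs none of these steps.

It also needs neither Blackwell's approachability theorem, used in [5], nor the concentration inequalities used in [8]. We apply the quadratic estimate to the regret of the *mixed* actions. Its increments are bounded and satisfy (7) on every sample path, so after the strong law has been applied the argument is deterministic. The saving over the classical invariant-vector argument is modest, and we obtain no convergence rate.

The saving is larger for rules with inertia. When all users are of type (ii), Theorem 3 is the convergence theorem of [2], with the range $\gamma<1/4$ widened to $\gamma<1$. Appendix C looks ahead a *fixed* number $n$ of steps, lets time tend to infinity, and only then lets $n$ grow. Estimation and exploration enter only as $o(1)$ terms. There is thus no auxiliary process, block length or subsequence to tune. Unlike the arguments in [11] and [12], it also needs no irreducibility or spectral gap.

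## VI. Conclusion

The two convergence theorems of [1] do not hold for RLNF as published. With decaying exploration, their conclusions hold for arbitrary feedback once the rule checks its own imbalance, and the proof is then short. We have not studied how the check affects the convergence times and switching counts simulated in [1]. We also leave open whether the unguarded rule converges in self-play when the feedback is exact but $\epsilon$ is small.

## Appendix A
## Proof of Theorem 1

*Step 1: Removing the randomness.* Let $\bar C_t$ be the average over $\tau\le t$ of the bounded matrices

$$\bar c_\tau(j,k)=p_\tau(j)\big(u_\tau(k)-u_\tau(j)\big).$$

Assumption 1 and exploration give

$$\mathbf E[\hat u_t(k)\mid\mathcal F_{t-1},\ell_t]=u_t(k),\qquad \mathbf E[\hat u_t(k)^2\mid\mathcal F_{t-1}]\le\frac K{p_t(k)}\le\frac{Km}{\delta}\,t^\gamma .$$

By (3), both $b_t$ and $c_t$ have mean $\bar c_t$ given $(\mathcal F_{t-1},\ell_t)$. The entries of $b_t-\bar c_t$ and $c_t-\bar c_t$ are therefore martingale differences, with second moments $O(t^\gamma)$. Since $\gamma<1$, (2) yields

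$$B_t-\bar C_t\to0\quad\text{and}\quad C_t-\bar C_t\to0\quad\text{almost surely.} \tag{10}$$

Fix a sample path on which (10) holds. On it, $B_t$ is bounded.

*Step 2: Telescoping.* Let $x_t$ be any bounded sequence of matrices, with running averages $X_t$. The scalar inequality $((a+b)^+)^2\le(a^++b)^2$ gives

$$(t+1)^2\|X_{t+1}^+\|^2\le t^2\|X_t^+\|^2+2t\langle X_t^+,x_{t+1}\rangle+\|x_{t+1}\|^2 .$$

Summing over $t<T$,

$$\|X_T^+\|^2\le\frac2{T^2}\sum_{t<T}t\,\langle X_t^+,x_{t+1}\rangle+O(1/T). \tag{11}$$

*Step 3: The cross term.* By (10) and (7),

$$\langle\bar C_t^+,\bar c_{t+1}\rangle=\langle B_t^+,\bar c_{t+1}\rangle+o(1)=\langle\Phi(p_{t+1},B_t^+),u_{t+1}\rangle+o(1)\le G\,d_t+o(1).$$

Insert this in (11) with $x_t=\bar c_t$. Since $2T^{-2}\sum_{t<T}t\to1$, we get $\limsup\|\bar C_t^+\|^2\le G\limsup d_t$. By (10), this is (9). Conversely, if $C_t^+\to0$ then $d_t\le2\|B_t^+\|_1\to0$. This proves (a).

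Guarded RLNF explores. If the test is passed, then $d_t\le\eta_t$. If not, linearity of $\Phi$ gives $d_t\le2\delta_t\|B_t^+\|_1$. Both bounds tend to zero, so (b) follows from (a) and (10). ∎

## Appendix B
## Proof of Theorem 2

The left side of (1) at $\psi=\bar z_t$ equals $C_t(j,k)$. By Theorem 1(b), almost surely $C_t^+\to0$ for every user, so every limit point of $\bar z_t$ satisfies (1). The simplex is compact, so the distance from $\bar z_t$ to the CE set tends to zero. ∎

## Appendix C
## Proof of Theorem 3

*Step 1: A slowly varying chain.* For a user of type (i), put $\sigma_t(j)=\sum_kC_t^+(j,k)$. For a user of type (ii), put $\sigma_t(j)=0$ and write $\epsilon$ for $\mu$. Let $M_t$ be the stochastic matrix with off-diagonal entries

$$M_t(j,k)=\frac{C_t^+(j,k)}{\epsilon+\sigma_t(j)} .$$

These entries are at most $2G/\epsilon<1/m$, so the diagonal entries are at least $1/m$. Since $M_t$ is a Lipschitz function of $C_t$, we have $M_{t+1}-M_t=O(1/t)$.

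By (10), the hypothesis on $Y_t$, and $\delta_t\to0$, both rules give $p_{t+1}=M_t(i_t,\cdot)+o(1)$ almost surely. Fix a user A. Let $M_t'$ be the tensor product of the other users' matrices, and put $P_t=M_t\otimes M_t'$. The users randomise independently, so almost surely

$$\Pr(s_{t+1}=s\mid\mathcal F_t)=P_t(s_t,s)+o(1)\quad\text{for all }s\in\mathcal S. \tag{12}$$

*Step 2: The gain from switching averages to zero.* Regard functions on $\mathcal S$ as column vectors, and let $f_t=((M_t-I)\otimes I)\,U$, that is,

$$f_t(j,\ell)=\sum_kM_t(j,k)\big(U(k,\ell)-U(j,\ell)\big).$$

Fix $n\ge1$ and put $g_t=\sum_{q=0}^{n-1}P_t^qf_t$. These functions are $\mathcal F_t$-measurable and bounded by $2Gn$. They satisfy $g_{t+1}-g_t=O(1/t)$ and $g_t-P_tg_t=f_t-P_t^nf_t$.

By (2) and (12), the time average of $g_t(s_{t+1})-(P_tg_t)(s_t)$ tends to zero almost surely. Replacing $g_t(s_{t+1})$ by $g_{t+1}(s_{t+1})$, and then shifting its index by one, changes this average by $o(1)$. Hence

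$$\frac1T\sum_{t\le T}\big(f_t-P_t^nf_t\big)(s_t)\to0\quad\text{almost surely.} \tag{13}$$

To bound $P_t^nf_t$, write $M_t=\frac1mI+(1-\frac1m)H_t$ with $H_t$ stochastic. Let $\beta_n$ be the binomial mass function with parameters $n$ and $1-1/m$, extended by zero outside $\{0,\dots,n\}$. Then $M_t^n=\sum_q\beta_n(q)H_t^q$, so

$$P_t^nf_t=\Big(1-\frac1m\Big)\sum_{q=0}^{n+1}\big(\beta_n(q-1)-\beta_n(q)\big)\big(H_t^q\otimes (M_t')^n\big)U .$$

Each matrix in this sum is stochastic, and $\beta_n$ is unimodal. Therefore $|P_t^nf_t|\le2G\max_q\beta_n(q)$, which does not depend on $t$ and tends to zero as $n\to\infty$.

Almost surely (13) holds for all $n$ at once, so $T^{-1}\sum_{t\le T}f_t(s_t)\to0$. Since $f_{t+1}-f_t\to0$, the partial sums $A_T=\sum_{t\le T}f_t(s_{t+1})$ are also $o(T)$. Summation by parts gives

$$\sum_{t\le T}t\,f_t(s_{t+1})=TA_T-\sum_{t<T}A_t=o(T^2). \tag{14}$$

*Step 3: The cross term.* Put $\kappa=2mG/\epsilon<1$. By the Cauchy–Schwarz inequality,

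$$|\sigma_t(j)f_t(j,\ell)|\le\frac{2G}\epsilon\Big(\sum_kC_t^+(j,k)\Big)^2\le\kappa\|C_t^+\|^2 .$$

The definitions of $c_{t+1}$ and $M_t$ then give

$$\langle C_t^+,c_{t+1}\rangle=\big(\epsilon+\sigma_t(i_{t+1})\big)f_t(s_{t+1})\le\epsilon f_t(s_{t+1})+\kappa\|C_t^+\|^2 .$$

Apply (11) with $x_t=c_t$, and use (14). The finite number $L=\limsup_t\|C_t^+\|^2$ satisfies $L\le\kappa L$, so $L=0$ almost surely. This holds for every user, and convergence to the CE set follows as in Appendix B. ∎
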